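# Capacitated open vehicle routing with unit demands and a minimum fleet is hard to approximate within 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider capacitated vehicle routing with unit demands, symmetric costs that satisfy the triangle inequality, and the smallest possible fleet. Although feasibility is trivial in this setting, we prove that it is NP-hard to approximate the optimal cost within a factor of 1.255 for open routes, and within 1.203 for closed routes. The only earlier explicit bounds known to us come from the travelling salesman problem and are close to 1.01. For the same class of instances, we show that the open formulation of Letchford, Lysgaard and Eglese has integrality gap exactly 3, whereas the gap of the standard closed formulation is at most 5/2. The lower bounds use the limit on the fleet, and a capacity that grows with the instance.

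**Keywords:** vehicle routing; hardness of approximation; integrality gap

## Introduction

In a *closed* vehicle routing problem every route ends at the depot, while in an *open* one it ends at its last customer. Letchford *et al* (2007) gave an integer programming formulation and a branch-and-cut algorithm for the capacitated open problem. They used these to assess heuristics and to compare open and closed instances. The fleet in their experiments is the smallest possible. This is customary for open problems, where the number of vehicles is often minimized before the distance (eg, Brandão, 2004).

Their study has two natural worst-case counterparts. How close to the optimum can a fast heuristic, or a quickly computed lower bound, be guaranteed to come? And is the open formulation as strong as the closed one?

With arbitrary demands and a fixed fleet, even feasibility is NP-complete, because it is a bin packing problem. We therefore take unit demands, so that any division of the customers into small enough groups is feasible. Costs are assumed to be metric, since otherwise no constant guarantee is possible unless P = NP.

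Most earlier work concerns closed routes and an unlimited fleet. For unit demands, tour partitioning gives a ratio of 5/2 (Haimovich and Rinnooy Kan, 1985; Altinkemer and Gavish, 1990). Blauth *et al* (2023) improved this slightly, and Zhao and Xiao (2026) reached 2. For arbitrary demands, Wang (2026) obtained 5/2. Much less is known in the other direction. The only explicit hardness factors for unit demands that we know of, with or without a fleet limit, are inherited from the travelling salesman problem. They are close to 1.01; see, for example, the bound 117/116 of Chlebík and Chlebíková (2022).

The problems are defined as follows. Vertex 0 is the depot and $V_c=\{1,\dots,n\}$ is the set of customers, each with demand 1. The costs $c_{ij}\ge 0$ are symmetric and satisfy the triangle inequality. The capacity $Q$ is a positive integer, and there are $K=\lceil n/Q\rceil$ vehicles. We call this a *minimum-fleet instance*. In the *capacitated open vehicle routing problem* (COVRP), the customers must be divided among $K$ paths that start at the depot and serve at most $Q$ customers each. In the closed problem (CVRP), the return trips are also charged. The minimum total cost is denoted by OPT.

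We show that, on these instances, a ratio of 5/4 for the COVRP or 6/5 for the CVRP would imply P = NP. The idea is that, when every vehicle must be full, its load acts as a memory. The number of customers served at its first stop tells it where it has to finish. We can thus give identical vehicles individual origins and destinations, and let them solve a covering problem on the way. The main work is to show that vehicles gain too little by sharing stops and exchanging load.

Several ingredients are borrowed. The covering problem is built as in Feige (1998). Large girth is used to force prescribed paths by Andrews and Zhang (2006), and is combined with label cover by Dinitz *et al* (2016). We obtain it from random lifts (Amit and Linial, 2002). Encoding identities by numbers is classical (Garey and Johnson, 1979), and our final trade-off resembles that of Guha and Khuller (1999).

The next section recalls the formulation and states the results. The reduction follows, then the analysis of the linear relaxation, and finally some concluding remarks. The hardness of the covering problem is proved in Appendix A.

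## Formulation and main results

### Formulation

The formulation of Letchford *et al* (2007) has a variable $x_{ij}$ for each pair of customers. The variables $y_{0i}$ and $y_{i0}$ indicate that customer $i$ is first and last on a route, respectively. For $S\subseteq V_c$, let $E(S)$ be the set of edges inside $S$ and $\bar\delta(S)$ the set of edges between $S$ and $V_c\setminus S$. Write $y^-(S)=\sum_{i\in S}y_{0i}$ and $y^+(S)=\sum_{i\in S}y_{i0}$. For unit demands, the linear relaxation minimizes $\sum_{e\in E(V_c)}c_ex_e+\sum_i c_{0i}y_{0i}$ subject to $0\le x,y\le 1$ and

$$x(\bar\delta(i))+y_{0i}+y_{i0}=2\qquad(i\in V_c)\tag{1}$$

$$x(\bar\delta(S))+y^-(S)+y^+(S)\ge 2\lceil |S|/Q\rceil\qquad(S\subseteq V_c)\tag{2}$$

$$x(\bar\delta(S))+y^+(S)\ge y^-(S)\qquad(S\subseteq V_c)\tag{3}$$

$$y^-(V_c)=y^+(V_c)=K.\tag{4}$$

Here (2) are the rounded capacity inequalities and (3) the balancing inequalities. We denote the optimal value by LP. The *integrality gap* is the supremum of OPT/LP.

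### Main results

**Theorem 1** *Let*

$$\rho_{\rm open}=1+\tfrac{16}{35}\ln\tfrac74=1.2558\ldots,\qquad \rho_{\rm closed}=1+\tfrac{4}{11}\ln\tfrac74=1.2034\ldots$$

*Fix $\rho<\rho_{\rm open}$. Unless P = NP, no polynomial-time algorithm, given a minimum-fleet COVRP instance with $n=KQ$ and a number $T$, can distinguish $\mathrm{OPT}\le T$ from $\mathrm{OPT}>\rho T$. The same holds for the CVRP when $\rho<\rho_{\rm closed}$.*

The theorem concerns the optimal value, so it limits lower bounds as well as heuristics. Unless P = NP, every COVRP relaxation that can be solved in polynomial time has a gap of at least $\rho_{\rm open}$ on these instances, whichever cutting planes it uses. For the relaxation above, the gap can be found exactly.

**Theorem 2** *On minimum-fleet instances, the relaxation (1)–(4) has integrality gap exactly 3. The corresponding two-index relaxation of the CVRP has integrality gap at most 5/2.*

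## The reduction

### A covering problem

**Definition 1** A *set system* has $K$ *groups* and a ground set $W$ of $Km$ *elements*. Group $i$ owns $R$ sets $S_{i1},\dots,S_{iR}\subseteq W$, each of size $m$. A *selection* takes at most one set from each group. It is *perfect* if its sets partition $W$. The *surplus* of a selection of $t$ sets is the size of their union minus $\frac47mt$.

Let $\Gamma$ be the bipartite multigraph with one edge between group $i$ and element $v$ for each $\ell$ such that $v\in S_{i\ell}$. Group $i$ is *$G$-good* if the vertices at distance at most $G$ from $i$ induce an acyclic subgraph of $\Gamma$. Two parallel edges count as a cycle.

Put

$$\varphi=\max_{\gamma\ge0}\left(1-e^{-\gamma}-\tfrac47\gamma\right)=\tfrac37-\tfrac47\ln\tfrac74 .$$

**Proposition 1** *For every $\varepsilon>0$ there are integers $m\ge1/\varepsilon$ and $R$ such that, for every fixed $G$, the following problem is NP-hard. Given a set system in which all but at most $\varepsilon K$ groups are $G$-good, distinguish between these cases:*

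*(a) there is a perfect selection;*

*(b) every selection has surplus at most $(\varphi+\varepsilon)Km$.*

The proof is given in Appendix A. For the rest of this section, fix $\varepsilon$ and the corresponding $m$ and $R$. Put

$$h=\lceil1/\varepsilon\rceil,\qquad G=16hm+1,\qquad w=3m/7,$$

and write *good* for $G$-good. We may assume that every element lies in some set, since otherwise case (a) is visibly impossible.

### The instance

We build a network whose nodes are the depot, the elements, and two *terminals* $a_i,b_i$ for each group $i$.

- For each set $S_{i\ell}$, add a path from $a_i$ to $b_i$ whose inner nodes are the elements of $S_{i\ell}$, in any order. We call it a *canonical path*, and say that its edges *belong* to group $i$. Each canonical path has its own edges, so parallel edges may arise.
- Join the depot to every $a_i$. In the closed case, also join it to every $b_i$.

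Give weight $w/2$ to the depot, $w$ to each terminal and $1/2$ to each element. The length of an edge is the sum of the weights of its ends, and so is at least 1.

Next we place the customers. For $i=1,\dots,K$, define

$$X=hK^h+1,\qquad \beta_i=\sum_{s=1}^h i^sX^{s-1},\qquad A_i=(Km+1)(KX^h+\beta_i),$$

and set $Q=\sum_iA_i+Km+1$. Place one customer at each element, $A_i$ customers at $a_i$, and $Q-m-A_i$ customers at $b_i$. There are exactly $KQ$ customers. Since $h$ and $m$ are constants, this number is polynomial in $K$.

Travel costs are shortest-path lengths in the network. Customers at the same node are at distance zero. If positive costs are wanted, one can add the same tiny constant to all costs between distinct vertices.

Let

$$L=\begin{cases}\frac72w+m=\frac52m&\text{in the open case,}\\[2pt] 5w+m=\frac{22}7m&\text{in the closed case.}\end{cases}$$

**Lemma 1** *If there is a perfect selection, then $\mathrm{OPT}\le KL$.*

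**Proof** Vehicle $i$ drives to $a_i$ and follows the canonical path of the set selected for group $i$. In the closed case it then returns from $b_i$ to the depot. It serves all $A_i+m+(Q-m-A_i)=Q$ customers on this walk, which has length $L$. □

### Clusters

Now fix an arbitrary feasible solution. Every route serves exactly $Q$ customers. As $Q>Km$, every route serves a customer at some terminal.

Form a bipartite graph on the routes and the terminals, joining each route to the terminals at which it serves a customer. We call its connected components *clusters*. All customers at a terminal are served by routes of the cluster containing that terminal.

**Lemma 2** *Consider a cluster with $k$ routes and with terminals $a_i$ $(i\in I)$ and $b_j$ $(j\in J)$. Then $|I|=|J|=k$, and the cluster serves exactly $km$ elements. If $k\le h$, then $I=J$.*

**Proof** Let $t\le Km$ be the number of elements served. Counting customers gives

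$$(k-|J|)\,Q=\sum_{i\in I}A_i-\sum_{j\in J}A_j+t-|J|m .$$

The right-hand side has absolute value at most $\sum_iA_i+Km<Q$. Hence $|J|=k$ and

$$\sum_{i\in I}A_i-\sum_{j\in J}A_j=km-t .$$

The left-hand side is a multiple of $Km+1$, and $|km-t|\le Km$. So both sides vanish. This gives $t=km$ and

$$KX^h(|I|-|J|)=\sum_{j\in J}\beta_j-\sum_{i\in I}\beta_i .$$

Every $\beta_i$ is less than $X^h$, so both sides vanish here too, and $|I|=k$.

If $k\le h$, each of the sums $\sum_{i\in I}i^s$, for $s=1,\dots,h$, is less than $X$. These sums are therefore the base-$X$ digits of $\sum_{i\in I}\beta_i$, and likewise for $J$. Thus $I$ and $J$ have the same first $k$ power sums, and Newton's identities give $I=J$. □

We call a cluster *ordinary* if $k\le h$ and every group in $I=J$ is good.

Expand each route into a walk in the network by following shortest paths between consecutive stops. For a cluster with $k$ routes, count the following over its $k$ walks:

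- $\nu$, the number of occurrences of terminals, whether or not they belong to the cluster;
- $\Lambda$, the number of occurrences of elements;
- $r$, the number of occurrences of the depot other than at the start or end of a walk;
- $\tau$, the number of walks that end at an element (so $\tau=0$ in the closed case).

By Lemma 2, the cluster is a connected graph on $3k$ vertices. Each of its edges accounts for a different terminal occurrence. Hence $\nu=3k-1+z$ for an integer $z\ge0$. Lemma 2 also gives $\Lambda\ge km$.

The length of a walk is twice the total weight of its node occurrences, minus the weights of its first and last nodes. The total length of the cluster's walks is therefore

$$2w\nu+\Lambda+wr+\tfrac12kw-(k-\tau)w-\tfrac12\tau$$

in the open case, and $2w\nu+\Lambda+wr+kw$ in the closed case. In both cases it equals

$$k(L+2w)+\Delta-\tfrac12\tau,\qquad\text{where}\quad \Delta=(\Lambda-km)+w(2z+r+\tau-2).\tag{5}$$

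In particular, $\Delta\ge-2w$ for every cluster. So a large cluster pays at least about $L+2w$ per route. We show next that an ordinary cluster can do noticeably better only by serving most of one of its own sets.

### Ordinary clusters

**Lemma 3** *Let $i$ be a good group. Let $F$ be a connected subgraph of the network that avoids the depot, contains $a_i$ and has at most $8hm$ edges. Then:*

*(i) every cycle of $F$ consists of edges of a single group and contains both terminals of that group;*

*(ii) every $a_i$–$b_i$ path in $F$ is a canonical path of group $i$.*

*Moreover, a set of group $i$ and a set of any other group share at most one element.*

**Proof** Two edges with a common end belong either to the same group or to groups with a common element. So every group that owns an edge of $F$ lies within distance $16hm$ of $i$ in $\Gamma$, and its elements lie within distance $G$. This part of $\Gamma$ is acyclic. In particular, the sets of any such group are pairwise disjoint, and its canonical paths meet only at its terminals.

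Suppose that a cycle of $F$ uses edges of more than one group. Divide it into maximal stretches that belong to one group. Consecutive stretches meet at elements, and these elements are all different. Listing groups and meeting elements alternately gives a closed walk in the acyclic part of $\Gamma$. Each meeting element occurs once on this walk, between two different groups. Hence some edge is traversed exactly once, which is impossible for a closed walk in a forest.

An $a_i$–$b_i$ path begins and ends with edges of group $i$, so the same argument shows that it uses no other group. This proves (i) and (ii). Finally, two common elements would give a cycle of length four through $i$ in $\Gamma$. □

**Lemma 4** *Consider an ordinary cluster with $\Delta<0$, and let $U$ be the set of elements it serves. Then some group in $I$ has a set $S$ such that*

$$\Delta\ge-2\left(|S\cap U|-\tfrac47m\right)-1 .$$

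**Proof** For a set $S$ of size $m$, write $\lambda(S)=|S\setminus U|$. Then $|S\cap U|-\frac47m=w-\lambda(S)$. We must find a set with

$$\Delta\ge-2(w-\lambda(S))-1.\tag{6}$$

As $\Delta<0$, equation (5) gives $z=0$ and $r+\tau\le1$. It also shows that the walks have total length less than $k(L+2w)\le4hm$.

Let $H$ be the union of the walks, with the depot deleted. It has at most $4hm$ edges and contains $a_i$ and $b_i$ for all $i\in I$. Since the cluster is connected, $H$ has at most $r+1$ components. If $a_i$ and $b_i$ lie in the same component, then $H$ contains a canonical path of group $i$, by Lemma 3(ii).

*Case 1: $r=\tau=0$ and $k=1$.* Here $\nu=2$. Apart from the depot, the only walk runs from one of $a_i,b_i$ to the other, with only elements in between. Both terminals have degree one in $H$, so $H$ is a tree by Lemma 3(i). Let $S$ be the set on its $a_i$–$b_i$ path. The walk traverses each of the $m+1$ edges of this path at least once, and every other edge of $H$ at least twice. Since $|U|=|S|=m$,

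$$\Lambda\ge m+2|U\setminus S|=m+2\lambda(S).$$

Thus $\Delta\ge2\lambda(S)-2w$, which implies (6).

*Case 2: $r=\tau=0$ and $k\ge2$.* Now $H$ is connected, so it contains canonical paths of two different groups in $I$. Let their sets be $S$ and $S'$, with $\lambda(S)\le\lambda(S')$. They share at most one element, so

$$\Lambda\ge|U\cup S\cup S'|\ge km+\lambda(S)+\lambda(S')-1 .$$

Thus $\Delta\ge2\lambda(S)-1-2w$, which is (6).

*Case 3: $r+\tau=1$.* We claim that some group in $I$ has both terminals in one component of $H$. This is clear if $H$ is connected. So suppose that $r=1$ and that $H$ has two components, $H_1$ and $H_2$.

We first rule out $k=1$, for which $\nu=2$. The walk leaves the depot twice. In the open case, both departures lead to terminals of type $a$, so no occurrence is left for $b_i$. In the closed case, each of the two excursions from the depot has just one terminal occurrence and so reaches no element. This contradicts $|U|=m$.

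Hence $k\ge2$. Suppose that two groups $i,j\in I$ each have one terminal in $H_1$ and one in $H_2$. Choose canonical paths $P_i$ and $P_j$ of these groups. Each contains a subpath from $H_1$ to $H_2$ whose inner nodes avoid $H$. When $H_1$ and $H_2$ are contracted, these subpaths become two edge-disjoint paths with the same ends. Their union contains a cycle that uses edges of both. Undoing the contraction gives a cycle in $H\cup P_i\cup P_j$ with edges of both groups. This graph is connected and has at most $4hm+2(m+1)\le8hm$ edges, which contradicts Lemma 3(i). The claim follows.

So $H$ contains a canonical path of a group in $I$, with set $S$ say. Then $\Lambda\ge km+\lambda(S)$, and $\Delta\ge-(w-\lambda(S))$ by (5). Since $\Delta<0$, we have $w-\lambda(S)>0$, and (6) follows. □

### Proof of Theorem 1

Suppose that case (b) of Proposition 1 holds, and consider any feasible solution.

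At most $K/h\le\varepsilon K$ clusters have more than $h$ routes. At most $\varepsilon K$ of the others contain a group that is not good. Each of these clusters has $\Delta\ge-2w\ge-m$.

For each ordinary cluster with $\Delta<0$, take the set $S$ given by Lemma 4. These sets come from different groups, so they form a selection. Different clusters serve disjoint sets $U$. Hence the sum of the quantities $|S\cap U|-\frac47m$ is at most the surplus of this selection, and so at most $(\varphi+\varepsilon)Km$. Altogether,

$$\sum_{\text{clusters}}\Delta\ \ge\ -2\varepsilon Km-2(\varphi+\varepsilon)Km-K .$$

Now sum (5) over all clusters. Using $\sum\tau\le K$ and $\varepsilon m\ge1$, we obtain

$$\mathrm{OPT}\ \ge\ K(L+2w-2\varphi m-6\varepsilon m)=K\left(L+\tfrac87m\ln\tfrac74-6\varepsilon m\right).$$

In case (a), $\mathrm{OPT}\le KL$ by Lemma 1. As $\varepsilon\to0$, the ratio of the two bounds tends to $\rho_{\rm open}$ when $L=\frac52m$, and to $\rho_{\rm closed}$ when $L=\frac{22}7m$. Taking $T=KL$ and $\varepsilon$ small enough completes the proof. □

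## The strength of the linear relaxation

In this section we prove Theorem 2. The upper bounds follow from standard tour partitioning.

### Upper bounds

Put $D=\sum_ic_{0i}/Q$, and take a tour of cost $C$ through the depot and all customers. Replace the depot in this tour by $KQ-n<Q$ dummy customers located at the depot. Cut the resulting cyclic sequence into $K$ blocks of $Q$ consecutive customers, using a uniformly random offset. Each customer is first in its block with probability $1/Q$, and last with probability $1/Q$. Join each block to the depot and skip the dummies. For some offset, the cost is at most $C+D$ for open routes. Likewise, some offset gives at most $C+2D$ for closed routes.

Let $(x,y)$ be optimal for (1)–(4). Summing (1) over a non-empty set $S$, and using (2) and (3) respectively, gives

$$x(E(S))\le|S|-1,\qquad x(E(S))+y^-(S)\le|S| .$$

By (4), the second inequality is an equation for $S=V_c$. So the values $x_{ij}$ and $y_{0i}$ form a point of the spanning tree polytope (Edmonds, 1971). Doubling a minimum spanning tree gives a tour with $C\le2\,\mathrm{LP}$.

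Applying (3) to $V_c\setminus S$ and using (4) gives $x(\bar\delta(S))+y^-(S)\ge y^+(S)$. Adding (2) yields $x(\bar\delta(S))+y^-(S)\ge|S|/Q$. Let $S_t=\{i:c_{0i}>t\}$. Since $c_{ij}\ge|c_{0i}-c_{0j}|$,

$$\mathrm{LP}\ge\int_0^\infty\left(x(\bar\delta(S_t))+y^-(S_t)\right)dt\ge\int_0^\infty\frac{|S_t|}{Q}\,dt=D .$$

Thus $\mathrm{OPT}\le3\,\mathrm{LP}$, and a solution meeting this bound is found in polynomial time.

In the closed relaxation (Laporte *et al*, 1985), the edges leaving a customer set $S$ have total value at least $2\lceil|S|/Q\rceil$. The same integral shows that $2D$ is at most the value of the relaxation. Every cut has value at least 2, so the analysis of Wolsey (1980) gives a tour that costs at most 3/2 times this value. The gap is therefore at most 5/2.

### A matching lower bound

Let $p\ge3$, $K=p-1$ and $Q=p^2$. Take a star with the depot at its centre and $p$ edges of length 1. Place $p$ *central* customers at the depot and $p^2-p-1$ customers at each leaf. Then $n=KQ$. One leaf and the centre together hold only $Q-1$ customers, so every route visits at least two leaves. Hence $\mathrm{OPT}\ge3(p-1)$.

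Order the customers at each leaf, and define a flow with these values:

- $(p-1)/p$ from the depot to each central customer;
- $1/p$ from each central customer to the first customer of each leaf;
- 1 between consecutive customers of a leaf;
- $1/p^2$ from the last customer of each leaf to each central customer;
- $(p-1)/p$ from the last customer of each leaf to the depot.

Let $y$ be the flow on the depot arcs and $x$ the flow between customers, ignoring direction. The cost of $(x,y)$ is $p+1$. Each customer has inflow and outflow 1, so (1) and (4) hold. Flow conservation gives (3). It also shows that the left-hand side of (2) is twice the flow entering $S$.

Suppose that a non-empty set $S$ contains $s$ central customers and meets $t$ leaves. At each of these leaves, at least $(p-s)/p$ units enter $S$. Each central customer in $S$ receives at least $(p-1)/p+(p-t)/p^2$ units from outside $S$. The flow entering $S$ is therefore at least

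$$t+s\left(1-\frac tp-\frac t{p^2}\right).$$

If $t=0$, this is at least 1, and $|S|\le Q$. If $1\le t\le p-1$, it is at least $t$, and $|S|\le p+t(p^2-p-1)\le tQ$. If $t=p$, it is at least $p-1=K$. So (2) holds in all cases.

Hence $\mathrm{OPT}/\mathrm{LP}\ge3(p-1)/(p+1)$, which tends to 3. □

## Conclusion

Even with unit demands, a minimum fleet rules out worst-case guarantees of 25% for open routes and 20% for closed routes, unless P = NP. On the same class of instances, the open formulation has a strictly larger integrality gap than the closed one.

The approximation thresholds remain open. For the COVRP, the threshold lies between 1.255 and 3. For the CVRP, it lies between 1.203 and 2: Zhao and Xiao (2026) construct in polynomial time a tour with $C\le2\,\mathrm{OPT}-2D$, and this tour can be partitioned as above. We have therefore not shown that the open problem is harder to approximate than the closed one.

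Our reduction also does not cover an unlimited fleet, because Lemma 2 needs every vehicle to be full. It would be interesting to know whether a comparable bound holds in that case.

## Appendix A

We use the following form of the label cover theorem. It follows from the PCP theorem (Arora *et al*, 1998) and parallel repetition (Raz, 1998), applied to the regular 3SAT-5 instances of Feige (1998). We write $[R]$ for $\{1,\dots,R\}$.

*For every $\eta>0$ there are constants $d_1,d_2,R,R'$ for which the following problem is NP-hard. The input is a bipartite graph with sides $V_1$ and $V_2$, whose vertices have degrees $d_1$ and $d_2$ respectively, and a map $\pi_{uv}:[R]\to[R']$ for each edge $uv$. Labellings $\sigma:V_1\to[R]$ and $\sigma':V_2\to[R']$ satisfy $uv$ if $\pi_{uv}(\sigma(u))=\sigma'(v)$. One must distinguish yes-instances, in which some labellings satisfy all edges, from no-instances, in which all labellings satisfy at most a fraction $\eta$ of the edges.*

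Put $\delta=\varepsilon/4$, $p=\max\{2,\lceil1/\delta\rceil\}$ and $\eta=\delta/p^2$. The *relative surplus* of a selection is its surplus divided by the number of elements. If the selection uses a fraction $\gamma$ of the groups, this is the covered fraction of the elements minus $4\gamma/7$.

We first build a *base system*, following Feige (1998). A *star* is a tuple $(v;u_1,\dots,u_p)$ in which $v\in V_2$ and the $u_j$ are neighbours of $v$, not necessarily distinct. A base element consists of a star and a function $f:[R']\to[p]$. The base groups are the pairs $g=(u,j)\in V_1\times[p]$. For $\ell\in[R]$, the set $B_{g\ell}$ contains the elements with $u_j=u$ and $f(\pi_{uv}(\ell))=j$.

Every set has size $m_0=d_1d_2^{\,p-1}p^{R'-1}$. The number of elements is $|V_2|d_2^{\,p}p^{R'}=p|V_1|m_0$, as Definition 1 requires. Each element lies in at most $b=pR$ of the sets $B_{g\ell}$.

**Lemma 5** *For a yes-instance, the base system has a perfect selection. For a no-instance, every selection has relative surplus at most $\varphi+2\delta$.*

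**Proof** For a yes-instance, select the set with label $\sigma(u)$ from every group $(u,j)$. Each element is then covered exactly once, by the group $(u_j,j)$ with $j=f(\sigma'(v))$.

For a no-instance, take a selection that uses a fraction $\gamma$ of the groups, and choose a star uniformly at random. Call position $j$ *active* if group $(u_j,j)$ has a selected label $\ell_j$, and call $\pi_{u_jv}(\ell_j)$ its *image*. Each $u_j$ is uniform on $V_1$, so the number $Z$ of active positions has mean $\gamma p$.

Fix $j\ne j'$. Label each $u\in V_1$ by the label selected for $(u,j)$. Label each $v\in V_2$ by the image of the label selected for $(u',j')$, where $u'$ is a random neighbour of $v$. Use arbitrary labels where none is selected. The expected fraction of satisfied edges is at least the probability that positions $j$ and $j'$ are active with equal images. This probability is therefore at most $\eta$.

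So, with probability at least $1-p^2\eta=1-\delta$, the active positions have distinct images. In that event, a fraction $(1-1/p)^Z$ of the elements of the star is uncovered. By convexity, the uncovered fraction of all elements is at least

$$(1-1/p)^{\gamma p}-\delta\ \ge\ e^{-\gamma}-2\delta .$$

The last step uses $(1-1/p)^p\ge e^{-1}(1-1/p)$ and $\gamma\le1$. The relative surplus is thus at most $1-e^{-\gamma}-4\gamma/7+2\delta\le\varphi+2\delta$. □

**Proof of Proposition 1** Choose an integer $d\ge\max\{8b^2/\delta^2,1/\varepsilon\}$ and put $m=dm_0$. Note that $m$ and $R$ depend only on $\varepsilon$. Now let $G$ be given, and let $M$ be a large constant, to be fixed below.

*The lift.* Replace each base group $g$ by $M$ groups. Replace each base element $e$ by $d$ blocks of $M$ elements. For each pair $(g,\ell)$ with $e\in B_{g\ell}$, and each block of $e$, choose a perfect matching between the copies of $g$ and that block, and give its edges the label $\ell$. The $\ell$th set of a new group consists of the elements joined to it by edges with label $\ell$.

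Each new set has exactly $m$ elements, so we have a set system. Its multigraph $\Gamma$ is the union of the matchings. A perfect base selection gives a perfect selection in the lift, for any choice of matchings: let all copies of a group use the label of that group.

For the moment, choose the matchings independently and uniformly at random.

*Typical elements.* Fix a base element $e$. For each pair $(g,\ell)$ with $e\in B_{g\ell}$, fix a set $X_{g\ell}$ of copies of $g$. Let $Y$ be the number of copies of $e$ that have no edge with label $\ell$ to $X_{g\ell}$, for any of these pairs. Then

$$\mathbb E\,Y=dM\prod_{(g,\ell):\,e\in B_{g\ell}}\left(1-|X_{g\ell}|/M\right).$$

The variable $Y$ depends on at most $bd$ matchings. Exchanging two partners in one matching changes it by at most 2. Exposing the at most $bdM$ edges one at a time and applying Azuma's inequality gives

$$\Pr[Y<\mathbb E\,Y-\delta dM]\le\exp\left(-\delta^2dM/(8b)\right)\le\exp(-bM).$$

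Call $e$ *typical* if $Y\ge\mathbb E\,Y-\delta dM$ for every choice of the sets $X_{g\ell}$. There are at most $2^{bM}$ choices. So $e$ fails to be typical with probability at most $2^{bM}\exp(-bM)$, which tends to zero as $M$ grows.

*Good groups.* Degrees in $\Gamma$ are at most $\max\{Rm,b\}$. Starting from a given group, reveal in breadth-first order all edges incident with vertices at distance at most $G$. Their number is bounded by a constant $C$ that does not depend on $M$. The far end of each new edge is uniform among at least $M-C$ vertices. So the probability that some new edge reaches a vertex already seen is at most $C(C+1)/(M-C)$. If this never happens, the group is $G$-good.

*Choosing the matchings.* Consider the fraction of base elements that are not typical plus the fraction of groups that are not $G$-good. Fix $M$, depending only on $\varepsilon$ and $G$, so that this sum has expectation at most $\delta$. Each indicator variable in the sum depends on a bounded number of matchings, and each matching has $M!$ possible values. The method of conditional expectations therefore finds, in deterministic polynomial time, matchings for which the sum is at most $\delta$. We use these matchings. In particular, all but at most $\varepsilon K$ groups are $G$-good.

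*No-instances.* Take any selection in the lift. Let $X_{g\ell}$ be the set of copies of $g$ that select label $\ell$, and put $\xi_{g\ell}=|X_{g\ell}|/M$. Then $\sum_\ell\xi_{g\ell}\le1$. Form a random base selection in which each $g$ independently selects label $\ell$ with probability $\xi_{g\ell}$, and otherwise selects nothing. The expected fraction of groups it uses equals the fraction used in the lift. It leaves $e$ uncovered with probability

$$\prod_g\Big(1-\sum_{\ell:\,e\in B_{g\ell}}\xi_{g\ell}\Big)\ \le\prod_{(g,\ell):\,e\in B_{g\ell}}(1-\xi_{g\ell}).$$

If $e$ is typical, the covered fraction of its copies is therefore at most $\delta$ plus the probability that $e$ is covered. The other base elements form a fraction at most $\delta$ of the total. So the relative surplus in the lift exceeds the expected relative surplus of the base selection by at most $2\delta$. By Lemma 5, it is at most $\varphi+4\delta=\varphi+\varepsilon$. □
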